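\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_\mathrm{TV}}
\newcommand{\orb}[1]{\langle #1\rangle}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\St}{\mathrm{Stab}}

\begin{document}

\title{Trading Symmetry for Common Randomness in Conditional Rate-Distortion-Perception Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional rate-distortion-perception function of a finite memoryless source is attained without common randomness when perception is judged from letter frequencies, but in general not when it is judged from the whole block. We determine how far the first result extends toward the second. The reconstruction must pass, with vanishing total variation, every test that is invariant under a given group $G_n$ of permutations of the $n$ positions. Suppose that the source and the side information $Z$ have full joint support, the distortion measure vanishes exactly on the diagonal, and the distortion level and optimal rate $R$ are positive. Then the least common randomness rate that attains $R$ is $(h-H(Z)-R)^+$, where $h$ is the entropy rate of the orbit of the source block. We bound $h$ for every permutation group, to within 11 bits for uniform sources on any finite alphabet. Among transitive groups of given exponential order, shuffling long patches minimizes $h$. Among transitive groups of order at least $(w!)^{n/w}$, with $w$ large in terms of the source, pooling over windows of length $w$ exactly maximizes $h$. For transitive groups, common randomness is unnecessary for all finite sources if and only if $|G_n|^{1/n}\to\infty$.
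\end{abstract}

\section{Introduction}\label{sec:intro}
Learned codecs are judged by how realistic their output looks as well as by how close it is to the input. Blau and Michaeli \cite{blau} made realism a third coordinate of rate-distortion theory; see \cite{chenkhisti,hamdisurvey} for recent surveys. Niu, G\"und\"uz, Bai, and Han \cite{niu} studied the trade-off when both terminals observe side information $Z^n$, and compared two perceptual constraints. The \textit{empirical} constraint looks only at letter frequencies. Under it, they showed that the conditional rate-distortion-perception function is attained with no common randomness. The \textit{strong} constraint looks at the law of the whole block. They motivated it by data such as text, in which order matters.

The strong constraint with vanishing loss is now well understood. Saldi, Linder, and Y\"uksel \cite{saldi} and Wagner \cite{wagner} found the trade-off between communication and common randomness. Hamdi, Wagner, and G\"und\"uz \cite{hamdi} solved the problem with side information, without the assumption in \cite{niu} that the output and $Z^n$ are jointly independent and identically distributed (i.i.d.). Outside degenerate cases, their region reaches the least communication rate $R$ only if the common randomness has rate at least $H(X)-H(Z)-R$, which can far exceed $R$. Constraints on single symbols need no common randomness \cite{chen}. Intermediate formulations vary the number of blocks shown to a critic \cite{algorithmic}, or allow a positive Wasserstein distance between the block laws \cite{qu}.

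We vary the feature by which \cite{niu} tells its two constraints apart, namely sensitivity to order. The critic is blind to a group $G$ of permutations of the positions and is otherwise unrestricted. The symmetric group corresponds to the empirical constraint and the trivial group to the strong one. Between them lie critics that see a histogram of patches, a histogram of histograms, or one histogram for each local window. The last is a simple version of the pooling used in models of vision \cite{freeman,qiu}. The entropy of an orbit is known to be the compression rate when only the orbit has to be recovered \cite{varshney,dubois}. In our problem, distortion is still measured position by position, and we show that orbit entropy determines the common randomness instead.

The main difficulty is to control this entropy for an arbitrary group. A group of order $2^{cn}$ can save at most $c$ bits per symbol, but it might save much less, since typical sequences can have large stabilizers. Babai and Pyber \cite{babai} gave lower bounds on the number of orbits, whereas we need an upper bound. The closest result that we use as a model is due to Duyan, Halasi, and Mar\'oti \cite{duyan}: a transitive group has a coloring with trivial stabilizer that uses at most $48|G|^{1/n}$ colors. We borrow their induction through blocks and diagonal alternating groups. We use it to count all orbits, for any number of colors and without transitivity. The count yields bounds on the rate region, identifies the extreme groups, and shows exactly which groups allow the result of \cite{niu} to hold for all sources without common randomness.

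\section{Problem Setup and Main Result}\label{sec:setup}
Let $(X_i,Z_i)$ be i.i.d.\ with law $P_{XZ}$ on finite alphabets, where $P_X$ has full support and $q:=|\mathcal X|\ge2$. Logarithms are to base 2, $[a]=\{1,\dots,\lfloor a\rfloor\}$, and $a^+=\max\{a,0\}$. The empirical distribution, or type, of $x^n$ is $\hat P_{x^n}$. We write $\imath(x)=-\log P(x)$ and $\imath(v;y)=\log(P(y|v)/P(y))$, and put
\[
\psi(u):=(1+u)\log(1+u)-u\log u,\qquad u\ge0 .
\]
A distortion measure $D:\mathcal X^2\to[0,d_{\max}]$ is extended to blocks by averaging. The codes are those of \cite{niu}.

\begin{defn}
In an $(n,2^{nR},2^{nR_0})$ code, both terminals observe $Z^n$ and a variable $K$ that is uniform on $[2^{nR_0}]$ and independent of $(X^n,Z^n)$. The encoder maps $(X^n,Z^n,K)$ to $M\in[2^{nR}]$, and the decoder maps $(M,Z^n,K)$ to $Y^n\in\mathcal X^n$. Both may use private randomness.
\end{defn}

A group $G\le\Sym(n)$ acts on $\mathcal X^n$ by permuting positions. Let $\orb{x^n}$ be the orbit of $x^n$. The largest advantage of a $G$-invariant test in telling $Y^n$ from $X^n$ is the total variation
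\[
d_G(P_{X^n},P_{Y^n}):=\dtv\big(P_{\orb{X^n}},P_{\orb{Y^n}}\big).
\]
A \textit{family} $\GG=(G_n)$ assigns a group to each blocklength in some infinite set, and limits are taken along that set. The family is \textit{transitive} if each $G_n$ is transitive on $[n]$. Its \textit{symmetry rate} is $\lim\frac1n\log|G_n|$, if the limit exists.

\begin{defn}[Achievability]
A \textit{code sequence for} $(R,R_0,\Delta)$ is a sequence of codes whose two rates and expected distortion have upper limits at most $R$, $R_0$, and $\Delta$. The triple is \textit{$\GG$-achievable} if some such sequence has $d_{G_n}(P_{X^n},P_{Y^n})\to0$.
\end{defn}

The achievable set is closed, by a diagonal argument. Since the orbit determines the type, $d_{G_n}\to0$ implies
\begin{equation}\label{eq:emp}
\E\big[\dtv(\hat P_{X^n},\hat P_{Y^n})\big]\to0 .
\end{equation}
This is the empirical constraint of \cite{niu} at level $\Pi=0$. Under it, the least rate is
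\[
R(\Delta):=\min_{P_{Y|XZ}:\ P_Y=P_X,\ \E D(X,Y)\le\Delta} I(X;Y|Z)
\]
for every $R_0\ge0$. We consider only $\Delta$ for which the constraints in this minimum can be met. We call the problem \textit{regular} if $P_{XZ}$ has full support, $D(x,y)=0$ exactly when $x=y$, and both $\Delta$ and $R(\Delta)$ are positive. Define
\[
h(\GG):=\limsup_{n}\tfrac1nH(\orb{X^n}).
\]

\begin{thm}\label{thm:exact}
For every family $\GG$, the triple $(R(\Delta),R_0^*,\Delta)$ is $\GG$-achievable, where
\[
R_0^*=\big(h(\GG)-H(Z)-R(\Delta)\big)^+ .
\]
If the problem is regular, no smaller $R_0$ suffices. Indeed, for $0\le R_0<R_0^*$, every code sequence for $(R(\Delta),R_0,\Delta)$ that satisfies \eqref{eq:emp} has $\limsup_n d_{G_n}(P_{X^n},P_{Y^n})=1$.
\end{thm}

The converse makes no i.i.d.\ assumption on the output. Some regularity is needed: for $\Delta\ge d_{\max}$, the decoder can simply draw a fresh source block.

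The next result estimates $h$ from group orders alone. For a $G$-invariant set $A$ of positions, let $G^A$ be the group induced on $A$.

\begin{defn}
A \textit{profile} of $G$ is a $G$-invariant vector $(c_1,\dots,c_n)\ge0$ such that $\sum_{i\in A}c_i\le\log|G^A|$ for every invariant $A$, with equality for every set of the form $A=\{i:c_i<\theta\}$.
\end{defn}

Every group has a profile (Lemma~\ref{lem:profile}). For a transitive group, $c_i=\frac1n\log|G|$.

\begin{thm}\label{thm:entropy}
Every $G\le\Sym(n)$ with profile $(c_i)$ satisfies
\begin{align}
H(\orb{X^n})&\ge\textstyle\sum_i(H(X)-c_i)^+,\label{eq:lower}\\
H(\orb{X^n})&\le\textstyle\sum_i\E(\imath(X)-c_i)^+ +11n,\label{eq:upper1}\\
H(\orb{X^n})&\le\textstyle\sum_i\psi(256\,q\,2^{-c_i}).\label{eq:upper2}
\end{align}
\end{thm}

For a uniform source, \eqref{eq:lower} and \eqref{eq:upper1} determine $R_0^*$ to within 11 bits, whatever the group and the alphabet size. The bound \eqref{eq:upper2} is useful when the $c_i$ exceed $\log q$.

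\begin{cor}\label{cor:criterion}
The triple $(R(\Delta),0,\Delta)$ is $\GG$-achievable for all finite $P_{XZ}$, all $D$, and all $\Delta$ if and only if, for every $\delta\in(0,1]$,
\begin{equation}\label{eq:criterion}
\min_{A\text{ invariant},\ |A|\ge\delta n}|G_n^A|^{1/n}\to\infty .
\end{equation}
For a transitive family, the condition is $|G_n|^{1/n}\to\infty$.
\end{cor}

We turn to the whole region. Call a finite-valued pair $(U,Y)$, jointly distributed with $(X,Z)$, \textit{admissible} if $X\perp Y\mid U,Z$ and $P_Y=P_X$.

\begin{defn}
For $0\le c<\infty$, let $\mathcal R_c^{\rm out}$ be the closure of the set of nonnegative $(R,R_0,\Delta)$ such that some admissible pair satisfies
\begin{align*}
R&\ge I(X;U|Z),\\
\Delta&\ge\E D(X,Y),\\
R+R_0+H(Z)&\ge I(U,Z;Y)-c .
\end{align*}
Define $\mathcal R_c^{\rm in}$ in the same way, with the last right-hand side replaced by
\begin{equation}\label{eq:inner}
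\E\big(\imath(U,Z;Y)-\log s\big)^+ +\psi(256\,s\,2^{-c})
\end{equation}
for some positive integer $s$.
\end{defn}

For $s=\lceil2^c\rceil$, \eqref{eq:inner} is at most $\E(\imath(U,Z;Y)-c)^++11$.

\begin{thm}\label{thm:region}
Let $\GG$ have symmetry rate $c<\infty$. Every $\GG$-achievable triple lies in $\mathcal R_c^{\rm out}$. If $\GG$ is transitive, every triple in $\mathcal R_c^{\rm in}$ is $\GG$-achievable.
\end{thm}

The set $\mathcal R_0^{\rm out}$ is the strong-perception region of \cite[Thm.~8]{hamdi}. Hence groups of subexponential order, such as cyclic shifts, save nothing. For $c>0$, the order does not determine the region, as two transitive families show.

\textit{Patch shuffles of rate $c>0$.} Cut the block into $m=\lceil2^{ck}\rceil$ patches of length $k$, where $k\to\infty$. The group permutes the patches arbitrarily and applies one common cyclic shift inside them. Its symmetry rate is $c$.

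\textit{Pooling windows of length $w$.} Cut the block into $t$ windows of fixed length $w$, where $t\to\infty$. The group permutes positions inside each window arbitrarily and shifts the windows cyclically. Its order is $t(w!)^t$, so its symmetry rate is $\kappa_w:=\frac1w\log w!$. Let $H_w:=H(\hat P_{X^w})$ denote the entropy of the random type of $X^w$.

\begin{thm}\label{thm:extreme}
\begin{enumerate}
\item[(a)] For patch shuffles of rate $c$, the achievable region is $\mathcal R_c^{\rm out}$, and $h=(H(X)-c)^+$. This is the least value of $h$ at symmetry rate $c$.
\item[(b)] For pooling windows of length $w$,
\[
h=H_w/w\ge\E(\imath(X)-\kappa_w)^+-\log e .
\]
\item[(c)] There is $w_0$, depending only on $P_X$, such that for all $w\ge w_0$ and all $n$, every transitive $G\le\Sym(n)$ with $|G|\ge(w!)^{n/w}$ satisfies
\[
\tfrac1nH(\orb{X^n})\le H_w/w .
\]
\end{enumerate}
\end{thm}

Thus \eqref{eq:lower} is asymptotically attained, and \eqref{eq:upper1} is attained up to an absolute constant per symbol. For regular problems and $w\ge w_0$, no transitive family with $|G_n|\ge(w!)^{n/w}$ needs more common randomness to attain $R(\Delta)$ than pooling windows do. It also follows that, for fixed $P_X$ and $c\to\infty$,
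\begin{equation}\label{eq:sharp}
\sup_{\GG}h(\GG)=(1+o(1))\,\frac{q-1}{2e}\,c\,2^{-c},
\end{equation}
where $\GG$ ranges over transitive families of symmetry rate at least $c$.

We prove Theorems~\ref{thm:exact}, \ref{thm:entropy}, and \ref{thm:region} and the corollary in Sec.~\ref{sec:ach} and Sec.~\ref{sec:converse}. Theorem~\ref{thm:extreme} and \eqref{eq:sharp} are proved in Sec.~\ref{sec:extreme}.

\section{Preliminary Results}\label{sec:prelim}
The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi'(u)=\log(1+1/u)$. It satisfies
\begin{align}
\psi(au)&\le a\psi(u)\quad(a\ge1),\tag{Property 1}\label{p:scale}\\
1\le\psi(u)-\log u&\le2\quad(u\ge1),\tag{Property 2}\label{p:log}\\
\psi(uv)&\le\psi(u)+\psi(v).\tag{Property 3}\label{p:prod}
\end{align}
The first follows from concavity. The second holds because $(1+u)\log(1+1/u)$ decreases from $2$ to $\log e$ on $[1,\infty)$. The third follows from the second if $u,v\ge1$, and from monotonicity otherwise.

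We use the following form of soft covering.

\begin{lem}[\cite{cuff}, Theorem VII.1]\label{lem:soft}
Let $P_{WUS}$ be a law on finite sets. Draw $u(w)\sim P_{U|W=w}$ independently for all $w$, and put $\bm Q_S=\sum_wP_W(w)P_{S|W=w,U=u(w)}$. For every real $\tau$,
\[
\E\,\dtv(\bm Q_S,P_S)\le\Pr\{\imath(W,U;S)-\imath(W)>\tau\}+\tfrac12 2^{\tau/2}.
\]
\end{lem}

We also use two published results on groups.
\begin{itemize}
\item \textit{Praeger--Saxl} \cite{praeger}. A primitive group of degree $m$ that does not contain $\Alt(m)$ has order less than $4^m$.
\item \textit{Scott} \cite[p.~328]{scott}. Suppose that a subgroup of a finite product of nonabelian simple groups projects onto every factor. Then it is a direct product of simple groups supported on disjoint sets of factors, each projecting isomorphically onto every factor in its support.
\end{itemize}

A profile is a lexicographically optimal base in the sense of Fujishige \cite{fujishige}. We recall the construction.

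\begin{lem}\label{lem:profile}
Every $G\le\Sym(n)$ has a profile.
\end{lem}
\begin{IEEEproof}
The function $r(A)=\log|G^A|$ is the entropy of the restriction to $A$ of a uniform element of $G$. It is therefore monotone and submodular. Start from $A_0=\emptyset$. Until $[n]$ is reached, choose an invariant $A_j\supsetneq A_{j-1}$ that minimizes
\[
\theta_j=\frac{r(A_j)-r(A_{j-1})}{|A_j\setminus A_{j-1}|},
\]
and put $c_i=\theta_j$ on $A_j\setminus A_{j-1}$. Since $A_{j+1}$ was a candidate at step $j$, we have $\theta_{j+1}\ge\theta_j$. So each set $\{i:c_i<\theta\}$ is some $A_j$, and equality holds there. For invariant $A$,
\begin{align*}
&r(A\cap A_j)-r(A\cap A_{j-1})\\
&\qquad\ge r\big((A\cap A_j)\cup A_{j-1}\big)-r(A_{j-1})\\
&\qquad\ge\theta_j\,|A\cap(A_j\setminus A_{j-1})| .
\end{align*}
Summing over $j$ gives $r(A)\ge\sum_{i\in A}c_i$.
\end{IEEEproof}

\begin{defn}
An \textit{array system} for $G\le\Sym(\Omega)$ consists of disjoint sets $B_1,\dots,B_t\subseteq\Omega$, with union $\Gamma$, that are permuted transitively by $G$. Each is arranged as an array with $m$ rows and $k$ columns, and the following hold.
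\begin{enumerate}
\item[(i)] Either $m=1$ and $k\ge2$, or $m\ge9$.
\item[(ii)] $G$ contains the group $E_j$ of even permutations of the rows of $B_j$, acting trivially outside $B_j$. If $\sigma\in G$ and $\sigma B_j=B_l$, then $\sigma E_j\sigma^{-1}=E_l$.
\item[(iii)] At most $(m!\,4^{mk})^t$ elements of $G^\Gamma$ map every $B_j$ to itself.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:array}
Every nontrivial finite permutation group has an array system.
\end{lem}
\begin{IEEEproof}
We begin with an observation. Let $E\cong\Alt(m)$, $m\ge9$, act with $k$ orbits, all of size $m$. Every automorphism of $\Alt(m)$ is induced by $\Sym(m)$. So the points form an $m\times k$ array on which $E$ acts by even row permutations. The columns are the orbits of $E$, and the rows are the classes of points with equal stabilizers. Hence a permutation normalizing $E$ is a row permutation followed by a column permutation. A permutation centralizing $E$ is a column permutation.

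Assume that $G$ has no array system with $m=1$. Then the following holds.

$(*)$ If an orbit $O\subseteq\Omega$ has an invariant partition into parts of size at least 2, possibly a single part, then more than $4^{|O|}$ elements of $G^O$ map every part to itself.

\textit{Step 1: one orbit.} Fix an orbit $O$ with $|O|\ge2$, and put $F=G^O$. Take an invariant partition of $O$ with parts of least size $m\ge2$. Let $L$ be the normal subgroup of $F$ that preserves every part. The stabilizer of a part induces a primitive group on it. These groups are isomorphic, and $L$ embeds in their product. By $(*)$, each has order greater than $4^m$. So $m\ge9$, and each contains $\Alt(m)$ by the Praeger--Saxl bound.

On each part, $L$ induces a normal subgroup of that primitive group. It is nontrivial, since $L\ne1$ and $F$ is transitive. So the commutator subgroup $L'$ induces exactly $\Alt(m)$ on each part. By Scott's lemma, $L'$ is a direct product of $s$ copies of $\Alt(m)$ whose supports partition $O$. The group $F$ permutes these factors transitively. Thus $L'$ is a minimal normal subgroup of $F$, and all supports are $m\times\ell$ arrays for the same $\ell$. Since $L$ preserves every column, it acts on each array by row permutations. Therefore $4^{m\ell s}<|L|\le(m!)^s$, which gives $\ell<m$.

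The centralizer of $L'$ in $F$ is normal in $F$, and its orbits lie inside rows. If it were nontrivial, these orbits would form a partition as in $(*)$. An element of $F$ preserving every part of this partition preserves every row, so it acts on each array by a column permutation. There are at most $(\ell!)^s\le m^{\ell s}\le4^{|O|}$ such elements, contrary to $(*)$. So the centralizer is trivial. Distinct minimal normal subgroups commute, and hence $L'$ is the only minimal normal subgroup of $F$.

\textit{Step 2: all orbits.} Let $N$ be a minimal normal subgroup of $G$, and let $\Gamma$ be the union of the $G$-orbits on which $N$ acts nontrivially. On each such orbit $O$, restriction maps $N$ isomorphically onto a minimal normal subgroup of $G^O$, which is the group of Step 1. Hence $N=E_1\times\dots\times E_t$ with all $E_j\cong\Alt(m)$ for one $m\ge9$. The supports $B_j$ of the $E_j$ partition $\Gamma$ and are permuted transitively by $G$. Each $B_j$ is an $m\times k$ array, with $\ell_O<m$ columns in $O$. This gives (i) and (ii).

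An element of $G$ preserving $B_j$ normalizes $E_j$ and preserves each $O$. It therefore has at most $m!\prod_O\ell_O!\le m!\,m^k\le m!\,4^{mk}$ possible restrictions to $B_j$. This gives (iii).
\end{IEEEproof}

For an invariant vector $\mathbf q$ of positive integers, let $\NN(G,\mathbf q)$ be the number of orbits of $G$ on the colorings $\prod_{i\in\Omega}[q_i]$. By Burnside's lemma,
\begin{equation}\label{eq:burnside}
\NN(G,\mathbf q)=\frac1{|G|}\sum_{\sigma\in G}\ \prod_{\text{cycles }\zeta\text{ of }\sigma}q_\zeta ,
\end{equation}
where $q_\zeta$ is the common value of $q_i$ on $\zeta$.

\begin{lem}[Orbit count]\label{lem:count}
Let $(C_i)_{i\in\Omega}$ be a positive invariant vector such that $\prod_{i\in A}C_i\le|G^A|$ for every invariant $A\subseteq\Omega$. Then
\[
\log\NN(G,\mathbf q)\le\sum_{i\in\Omega}\psi(256\,q_i/C_i).
\]
\end{lem}
\begin{IEEEproof}
We use induction on $|\Omega|$. If $G$ is trivial, then all $C_i\le1$, and \ref{p:log} gives the claim. Otherwise take an array system. Let $\bar q$ and $\bar C$ be the products of the $q_i$ and of the $C_i$ along a row. They are the same for all rows of all arrays.

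Collapse each $B_j$ to a point. This gives a smaller set $\Omega'$, on which $G$ induces a group $G'$. Give each new point $q'$ colors, where $q'$ is the number of $E_j$-orbits on colorings of $B_j$, and give it the weight
\[
C'=\max\big\{1,\ \bar C^m/(m!\,4^{mk})\big\}.
\]
All other points keep their $q_i$ and $C_i$.

The new weights satisfy the hypothesis. We need only check sets $A'$ consisting of all new points and an invariant $A\subseteq\Omega\setminus\Gamma$. For these, $|G'^{A'}|\ge|G^A|$, and by (iii),
\[
|G'^{A'}|\ge|G^{A\cup\Gamma}|/(m!\,4^{mk})^t .
\]
The two inequalities cover the two possible values of $C'$.

The subgroup $E_1\times\dots\times E_t$ is normal in $G$. Its orbits on colorings are described by one coordinate for each point of $\Omega'$, with $q'$ values at a new point. An element $\sigma\in G$ carries the coordinate at $\omega$ bijectively to the coordinate at $\sigma\omega$. An orbit fixed by $\sigma$ is thus determined by one coordinate on each cycle of $\sigma$ on $\Omega'$. Burnside's lemma gives
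\begin{equation}\label{eq:collapse}
\NN(G,\mathbf q)\le\NN(G',\mathbf q').
\end{equation}
By induction, and by \ref{p:prod} along each row, it now suffices to prove
\begin{equation}\label{eq:key}
\psi(256\,q'/C')\le m\,\psi(256^k\,\bar q/\bar C).
\end{equation}

If $m=1$, then $q'=\bar q$ and $k\ge2$, and \eqref{eq:key} follows from $256\cdot4^k\le256^k$.

Let $m\ge9$. Put $x=\bar q/m$ and $v=\min\{1,4^km/\bar C\}$. A multiset of $m$ row colorings splits into at most two $E_j$-orbits, so
\[
q'\le2\binom{\bar q+m}{m}\le2^{1+m\psi(x)} .
\]
Also $1/C'\le v^m$ and $256^k\bar q/\bar C\ge64xv$. So it is enough to show that
\[
\psi(y)\le m\,\psi(64xv),\qquad y:=512\cdot2^{m\psi(x)}v^m .
\]
There are three cases.

If $x\ge1$, \ref{p:log} gives $y\le512(4xv)^m\le(64xv)^m$. Apply \ref{p:prod}.

If $x<1$ and $v\le1/8$, then $y\le512(4v)^m\le8v\le m\cdot64xv$, because $m\ge9$ and $mx\ge1$. Apply \ref{p:scale}.

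If $v>1/8$, then $\psi(64xv)\ge\psi(8x)$, while $\psi(y)\le m\psi(x)+11$ by $v\le1$ and \ref{p:log}. By the inequalities of Bernoulli and Jensen,
\begin{align*}
m\psi(8x)-m\psi(x)&=\int_1^8\bar q\log\Big(1+\frac m{u\bar q}\Big)du\\
&\ge\int_1^8\log\Big(1+\frac9u\Big)du\ge7\log3>11 .
\end{align*}
This proves \eqref{eq:key}.
\end{IEEEproof}

The next lemma turns the count into a bound on information density. Factorization over cycles is a familiar device in database alignment \cite{cullina}.

\begin{lem}\label{lem:info}
Let $(V_i,Y_i)$ be finite-valued i.i.d.\ pairs, let $\mathbf s$ be a $G$-invariant vector of positive integers, and put $\Xi=\sum_i(\imath(V_i;Y_i)-\log s_i)^+$. Then
\[
J:=\imath(V^n;\orb{Y^n})-\Xi-\log\NN(G,\mathbf s)
\]
satisfies $\E\,2^{J/2}\le1$. Hence $\E J\le0$ and $\Pr\{J>a\}\le2^{-a/2}$.
\end{lem}
\begin{IEEEproof}
Let $\beta(v,y)=P(y|v)/P(y)$ and $\beta_i=\min\{\beta,s_i\}$. Put
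\[
\Lambda=\frac1{|G|}\sum_{\sigma\in G}\prod_i\beta(V_i,Y_{\sigma(i)}),
\]
and define $\tilde\Lambda$ in the same way from the $\beta_i$. Since $P_{Y^n}$ is constant on orbits, $\log\Lambda=\imath(V^n;\orb{Y^n})$.

Given $V^n$ and $\orb{Y^n}$, a sequence $y^n$ in the orbit has probability proportional to $\prod_i\beta(V_i,y_i)$. Also $2^{-\Xi}=\prod_i(\beta_i/\beta)(V_i,Y_i)$. Therefore $\E[2^{-\Xi}\mid V^n,\orb{Y^n}]=\tilde\Lambda/\Lambda$, and so $\E[2^{-\Xi}\Lambda/\tilde\Lambda]=1$.

Each term of $\E\tilde\Lambda$ factors over the cycles of $\sigma$. On a cycle, say $(1\,2\cdots\ell)$, bound $\beta_\ell(V_\ell,Y_1)$ by $s_\ell$ and the other $\beta_i$ by $\beta$. The product $\beta(V_1,Y_2)\cdots\beta(V_{\ell-1},Y_\ell)$ has mean 1, as one sees by averaging over the pairs $\ell,\ell-1,\dots,2$ in turn. By \eqref{eq:burnside}, $\E\tilde\Lambda\le\NN(G,\mathbf s)$. The Cauchy--Schwarz inequality now gives $\E\sqrt{2^{-\Xi}\Lambda}\le\sqrt{\NN(G,\mathbf s)}$. The last two claims follow from the inequalities of Jensen and Markov.
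\end{IEEEproof}

\begin{lem}\label{lem:conc}
Uniformly over $G\le\Sym(n)$, the variance of $\imath(\orb{X^n})$ is $O(n\log^2n)$.
\end{lem}
\begin{IEEEproof}
By the orbit--stabilizer theorem,
\begin{equation}\label{eq:stab}
\imath(\orb{x^n})=\textstyle\sum_i\imath(x_i)-\log|G|+\log|\St(x^n)| .
\end{equation}
Suppose that two sequences differ only at position $i$. Their stabilizers contain the same elements fixing $i$, and these form a subgroup of index at most $n$ in each. So one letter changes \eqref{eq:stab} by at most $\log(n/\min_xP_X(x))$. Apply the Efron--Stein inequality.
\end{IEEEproof}

\section{Achievability}\label{sec:ach}
We use the codebook and likelihood encoder of \cite{niu}, which go back to \cite{cuff}. As in \cite{hamdi}, the side information also serves as part of the codeword index.

\begin{lem}\label{lem:code}
Let $(U,Y)$ be admissible and put $V=(U,Z)$. Suppose that i.i.d.\ copies satisfy
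\begin{equation}\label{eq:theta}
\Pr\{\imath(V^n;\orb{Y^n})>n(\theta+\delta)\}\to0\quad\text{for all }\delta>0 .
\end{equation}
Then every nonnegative triple with $R\ge I(X;U|Z)$, $R+R_0+H(Z)\ge\theta$, and $\Delta\ge\E D(X,Y)$ is $\GG$-achievable.
\end{lem}
\begin{IEEEproof}
Since the achievable set is closed, we may assume that both rate inequalities are strict. For every $z^n$ and $(m,m_0)\in[2^{nR}]\times[2^{nR_0}]$, draw a codeword $u^n(z^n,m,m_0)\sim\prod_iP_{U|Z=z_i}$, independently of the others.

\paragraph*{Encoder}
Given $x^n$, $z^n$, and $K=m_0$, choose $m$ with probability proportional to $\prod_iP_{X|UZ}(x_i|u_i(z^n,m,m_0),z_i)$. Choose arbitrarily if all these products vanish.

\paragraph*{Decoder}
Pass the selected codeword and $z^n$ through the memoryless channel $P_{Y|UZ}$.

\paragraph*{Analysis}
Let $\bm P$ be the law induced by the code. Under an auxiliary law $\bm Q$, let $Z^n$, $M$, and $K$ be independent, with $M$ and $K$ uniform. Generate $(X^n,Y^n)$ from the codeword and $Z^n$ through $P_{X|UZ}P_{Y|UZ}$. The encoder and decoder are conditional laws of $\bm Q$, so
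\[
\dtv(\bm P,\bm Q)=\dtv(\bm P_{X^nZ^nK},\bm Q_{X^nZ^nK}).
\]
For each value of $K$, apply Lemma~\ref{lem:soft} with $W=(Z^n,M)$ and $S=(X^n,Z^n)$. The random variable in that lemma is
\[
\sum_i\log\frac{P(X_i|U_i,Z_i)}{P(X_i|Z_i)}-\log\lfloor2^{nR}\rfloor .
\]
Taking $\tau=-n\delta$ with $\delta$ small shows that $\E\,\dtv(\bm P,\bm Q)\to0$.

Next take $W=(Z^n,M,K)$ and $S=\orb{Y^n}$. The random variable is now
\[
\imath(V^n;\orb{Y^n})-\sum_i\imath(Z_i)-\log\big(\lfloor2^{nR}\rfloor\lfloor2^{nR_0}\rfloor\big).
\]
By \eqref{eq:theta} and $P_Y=P_X$, we get $\E\,d_{G_n}(P_{X^n},\bm Q_{Y^n})\to0$.

By Markov's inequality, both distances are $o(1)$ on a set of codebooks of probability $1-o(1)$. The distortion under $\bm Q$ is nonnegative, and its average over all codebooks is $\E D(X,Y)$. So some codebook in that set has distortion at most $\Delta+o(1)$ under $\bm Q$. Since $D$ is bounded and $\dtv(\bm P,\bm Q)=o(1)$, this codebook meets both requirements under $\bm P$.
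\end{IEEEproof}

\begin{IEEEproof}[Proof of the direct part of Theorem~\ref{thm:exact}]
Let $Y$ attain $R(\Delta)$, and take $U=Y$. Then $\imath(V^n;\orb{Y^n})=\imath(\orb{Y^n})$, which has the law of $\imath(\orb{X^n})$. By Lemma~\ref{lem:conc}, \eqref{eq:theta} holds with $\theta=h(\GG)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of \eqref{eq:upper1} and \eqref{eq:upper2}]
The weights $C_i=2^{c_i}$ satisfy the hypothesis of Lemma~\ref{lem:count}. Taking all $q_i=q$ gives \eqref{eq:upper2}. For $s_i=\lceil C_i\rceil\le2C_i$, the same lemma gives $\log\NN(G,\mathbf s)\le n\psi(512)\le11n$. Then \eqref{eq:upper1} follows from $\E J\le0$ in Lemma~\ref{lem:info}, with $V=Y=X$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the inner bound in Theorem~\ref{thm:region}]
Apply Lemmas~\ref{lem:count} and \ref{lem:info} with $s$ colors at every position and $C_i=|G_n|^{1/n}$. By the law of large numbers for $\Xi$, \eqref{eq:theta} holds with $\theta$ equal to \eqref{eq:inner}.
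\end{IEEEproof}

\section{Converse}\label{sec:converse}
We first reduce a code to a single letter by time mixing, as in \cite{wagner,niu}. Throughout this section, $W=(M,K,Z^n)$.

\begin{lem}\label{lem:single}
Consider a code sequence for $(R,R_0,\Delta)$ that satisfies \eqref{eq:emp}. There is an admissible pair with $I(X;U|Z)\le R$, $\E D(X,Y)\le\Delta$, and
\[
\limsup_n\tfrac1nH(Y^n|W)\le H(Y|U,Z).
\]
\end{lem}
\begin{IEEEproof}
Pass to a subsequence that attains the upper limit. Let $T$ be uniform on $[n]$ and independent of everything else, and put $U_n=(W,T)$. Then
\begin{align*}
H(M)&\ge I(X^n;M|K,Z^n)\\
&=nH(X|Z)-H(X^n|W)\\
&\ge nH(X|Z)-\textstyle\sum_tH(X_t|W)\\
&=nI(X_T;U_n|Z_T).
\end{align*}
Similarly, $H(Y^n|W)\le nH(Y_T|U_n,Z_T)$. We have $(X_T,Z_T)\sim P_{XZ}$ and $X_T\perp Y_T\mid U_n,Z_T$. The distortion of the code is $\E D(X_T,Y_T)$, and $P_{Y_T}=\E\hat P_{Y^n}\to P_X$ by \eqref{eq:emp}.

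For each $z$, Carath\'eodory's theorem lets us reweight the values of $U_n$ so that at most $q^2+2$ remain. The reweighting preserves $P_{X_TY_T|Z_T=z}$, $H(X_T|U_n,Z_T=z)$, $H(Y_T|U_n,Z_T=z)$, and the conditional independence. The joint laws now lie in one compact simplex. By continuity, any limit point has the required properties.
\end{IEEEproof}

\begin{IEEEproof}[Proof of \eqref{eq:lower} and of the outer bound in Theorem~\ref{thm:region}]
For invariant $A$, the orbit $\orb{X^n}$ leaves at most $|G^A|$ possibilities for $(X_i)_{i\in A}$. Hence
\begin{equation}\label{eq:subset}
H(\orb{X^n})\ge|A|H(X)-\log|G^A| .
\end{equation}
The choice $A=\{i:c_i<H(X)\}$ gives \eqref{eq:lower}.

Now suppose that $d_{G_n}\to0$. A maximal coupling and Fano's inequality give $H(\orb{Y^n})\ge H(\orb{X^n})-o(n)$. By \eqref{eq:subset} with $A=[n]$,
\begin{align*}
n(H(X)-c)&\le H(W)+H(Y^n|W)+o(n)\\
&\le n\big(R+R_0+H(Z)+H(Y|U,Z)\big)+o(n),
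\end{align*}
where $(U,Y)$ comes from Lemma~\ref{lem:single}. Since $H(X)=H(Y)$, the triple lies in $\mathcal R_c^{\rm out}$.
\end{IEEEproof}

At the least communication rate, the decoder cannot add randomness of its own to the output.

\begin{lem}\label{lem:rigid}
In a regular problem, every admissible pair with $I(X;U|Z)\le R(\Delta)$ and $\E D(X,Y)\le\Delta$ has $H(Y|U,Z)=0$.
\end{lem}
\begin{IEEEproof}
The function $R(\cdot)$ is finite and convex on $[0,\infty)$, and $R(d_{\max})=0$. As $\Delta>0$ and $R(\Delta)>0$, it has a supporting line at $\Delta$ of slope $-\lambda$ with $0<\lambda<\infty$. So every law with the given $P_{XZ}$ and with $P_Y=P_X$, admissible or not, satisfies
\begin{equation}\label{eq:lagrange}
I(X;U,Y|Z)+\lambda\,\E D(X,Y)\ge R(\Delta)+\lambda\Delta .
\end{equation}
Our pair attains equality, because $I(X;Y|U,Z)=0$.

Suppose that $P(x|u,z)=0$ for some $x$ and some $(u,z)$ of positive probability. Keep $P_{UYZ}$, and replace $P_{X|UYZ}$ by $(1-\epsilon)P_{X|UZ}+\epsilon P_{X|Z}$. This preserves $P_{XZ}$ and changes the distortion by $O(\epsilon)$. Since $P(x|z)>0$, it raises $H(X|U,Y,Z)$ by at least $a\epsilon\log(1/\epsilon)-O(\epsilon)$ for some $a>0$. This contradicts \eqref{eq:lagrange}. So each $P(\cdot|u,z)$ has full support.

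Suppose next that two letters $y\ne y'$ are both possible values of $Y$ given some $(u,z)$. In the conditional law of $(X,Y)$, the four entries on $\{y,y'\}^2$ are positive. Add $\epsilon$ to the two diagonal entries and subtract $\epsilon$ from the other two. Both conditional marginals are unchanged. So $I(X;U|Z)$ is unchanged, and $I(X;Y|U,Z)=O(\epsilon^2)$. The distortion falls by $\epsilon P(u,z)(D(y,y')+D(y',y))>0$. This again contradicts \eqref{eq:lagrange}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the converse part of Theorem~\ref{thm:exact}]
Lemmas~\ref{lem:single} and \ref{lem:rigid} give $H(Y^n|W)=o(n)$. Write $h=h(\GG)$, $\rho=R(\Delta)+R_0+H(Z)$, and $\delta=(h-\rho)/4>0$.

By the typicality of $Z^n$, with probability tending to 1 the variable $W$ lies in a fixed set of size at most $2^{n(\rho+\delta)}$. By Markov's inequality, $P(Y^n|W)\ge2^{-n\delta}$ with probability tending to 1. For each value of $W$, at most $2^{n\delta}$ sequences satisfy this inequality. So there is a union $\mathcal A_n$ of at most $2^{n(\rho+2\delta)}$ orbits with $\Pr\{Y^n\in\mathcal A_n\}\to1$. On the other hand,
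\[
\Pr\{X^n\in\mathcal A_n\}\le\Pr\{\imath(\orb{X^n})<n(h-\delta)\}+2^{-n\delta}.
\]
By Lemma~\ref{lem:conc}, this tends to 0 along a subsequence on which $\frac1nH(\orb{X^n})\to h$. Along that subsequence, $d_{G_n}\to1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:criterion}]
Assume \eqref{eq:criterion} and fix $\theta>0$. The set $A=\{i:c_i<\theta\}$ has $|G_n^A|\le2^{\theta n}$, so $|A|=o(n)$. By \eqref{eq:upper2}, $h(\GG)\le\psi(256q2^{-\theta})$. Letting $\theta\to\infty$ gives $h(\GG)=0$, and Theorem~\ref{thm:exact} applies.

If \eqref{eq:criterion} fails, there are $\delta,\theta>0$ such that, for infinitely many $n$, some invariant $A$ has $|A|\ge\delta n$ and $|G_n^A|\le2^{\theta n}$. Take $X$ uniform on $q$ letters with $\delta\log q\ge\theta+1$. Then $h(\GG)\ge1$ by \eqref{eq:subset}. Take constant $Z$, Hamming distortion, and $\Delta$ with $R(\Delta)=1/2$. This problem is regular, and $R_0^*\ge1/2$.
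\end{IEEEproof}

\section{Least and most demanding symmetries}\label{sec:extreme}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:extreme}(a)]
Passing to a subgroup can only increase $d_G$ and the orbit entropy. So for achievability and the upper bound on $h$, we may use the subgroup $\Sym(m)$ that only permutes patches. Apply Lemma~\ref{lem:info} to the $m$ patches, viewed as single letters, with all $s_i=m$. The number of orbits is $\binom{2m-1}m\le4^m=2^{o(n)}$. The variable $\Xi/n$ is an average of copies of
\[
\big(\tfrac1k\imath(V^k;Y^k)-\tfrac1k\log m\big)^+,
\]
so it converges in $L^1$ to $(I(V;Y)-c)^+$. Thus \eqref{eq:theta} holds with this value of $\theta$, and Lemma~\ref{lem:code} achieves $\mathcal R_c^{\rm out}$. Taking $V=Y=X$ gives $h\le(H(X)-c)^+$. The reverse bounds are Theorem~\ref{thm:region} and \eqref{eq:subset}, which hold for every family of symmetry rate $c$.
\end{IEEEproof}

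\begin{IEEEproof}[Proof of Theorem~\ref{thm:extreme}(b)]
The orbit is the sequence of window types up to a cyclic shift. Its entropy lies between $tH_w-\log t$ and $tH_w$, so $h=H_w/w$. If $N_x$ counts the letter $x$ in a window, \eqref{eq:stab} gives
\[
H_w=wH(X)-w\kappa_w+\textstyle\sum_x\E\log N_x! .
\]
We have $\log N!\ge N\log(N/e)$. By Jensen's inequality and nonnegativity, $\E[N_x\log N_x]\ge wP_X(x)(\log w-\imath(x))^+$. Hence
\[
H_w/w\ge\E\max\{\imath(X),\log w\}-\kappa_w-\log e .
\]
The claim follows since $\log w\ge\kappa_w$.
\end{IEEEproof}

For part (c), we need some standard facts on types. Constants below depend only on $P_X$. The increment $H_m-H_{m-1}=I(X_1;\hat P_{X^m})$ is nonnegative, and it is nonincreasing by data processing, as in \cite{kaimanovich}. So $H_m$ is nondecreasing and $H_m/m$ is nonincreasing. Let $p_m$ be the largest probability of a type of length $m$. Stirling's formula gives $p_m=O(m^{-(q-1)/2})$. The type is determined by $q-1$ binomial counts, each of entropy $\frac12\log m+O(1)$. Therefore, for a constant $a$,
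\begin{equation}\label{eq:types}
H_m=\tfrac{q-1}2\log m+O(1),\qquad\log(1/p_m)\ge H_m-a .
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:extreme}(c)]
Let $w$ be large, and take an array system of $G$. By transitivity, $n=tmk$. We use the notation of the proof of Lemma~\ref{lem:count}, with all $q_i=q$.

\textit{Case 1: $k\ge2$.} Take $C_i=w/e\le2^{\kappa_w}$. By \eqref{eq:collapse}, Lemma~\ref{lem:count} for $G'$, and \eqref{eq:key},
\[
\tfrac1n\log\NN(G,\mathbf q)\le\psi\big((256qe/w)^k\big)=O(w^{-2}\log w),
\]
uniformly in $k$. This is less than $H_w/w$ for large $w$.

From now on $k=1$, so $m\ge9$. The group $G'$ is transitive on $t$ points, and $|G|\le|G'|(m!)^t$. Hence
\[
\gamma:=\tfrac1t\log|G'|\ge m(\kappa_w-\kappa_m).
\]

\textit{Case 2: $m\le w/2$.} Since $m!\le m(m/e)^m$ for $m\ge9$,
\[
2^{-\gamma}\le m(m/w)^m\le m^3\,2^{2-m}\,w^{-2}.
\]
Also $q'\le2(m+1)^q$. So $q'2^{-\gamma}=O(w^{-2})$ uniformly in $m$. Lemma~\ref{lem:count} for $G'$ with weights $2^\gamma$, together with \eqref{eq:collapse}, again gives $\frac1n\log\NN(G,\mathbf q)=O(w^{-2}\log w)$.

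In the remaining cases, $m>w/2\ge q$. Every word of length $m$ then repeats a letter, so its $\Alt(m)$-orbit is its whole type class. Thus $\orb{X^n}$ is equivalent to the $G'$-orbit of the i.i.d.\ sequence $\Theta^t$ of types on $B_1,\dots,B_t$. Put $\eta=H(\orb{X^n})/t$. We must show that $\eta\le mH_w/w$.

\textit{Case 3: $m\ge w$.} Here $\eta\le H_m\le mH_w/w$.

\textit{Case 4: $w/2<m<w$.} The inequality of arithmetic and geometric means gives $\kappa_j\le\log\frac{j+1}2$. So
\[
\kappa_{j+1}-\kappa_j=\frac{\log(j+1)-\kappa_j}{j+1}\ge\frac1{j+1},
\]
and $\gamma\ge m(w-m)/w\ge(w-m)/2\ge1/2$. We claim that, for large $w$,
\begin{equation}\label{eq:eta}
\eta\le\max\{a+11,\ H_m-\gamma/2\}.
\end{equation}

If $\gamma\ge22$, apply \eqref{eq:upper1} to $G'$ and $\Theta^t$. Since $\imath(\Theta)\ge H_m-a$ by \eqref{eq:types},
\[
\eta\le H_m-\E\min\{\imath(\Theta),\gamma\}+11\le\max\{a,H_m-\gamma\}+11 ,
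\]
which implies \eqref{eq:eta}.

If $\gamma<22$, we bound the stabilizer directly. Let $\sigma$ be uniform on $G'$, and let $A\subseteq[t]$. The $G'$-translates of $A$ cover all points equally often, and the restrictions of $\sigma$ to them have equal entropy. By Shearer's inequality \cite{shearer}, this entropy is at least $(|A|/t)H(\sigma)=\gamma|A|$. So at most $2^{\gamma(t-|A|)}$ elements of $G'$ fix $A$ pointwise. An element that moves exactly $j$ points fixes $\Theta^t$ with probability at most $p_m^{j/2}$. Summing over the set of moved points gives
\[
\E|\St(\Theta^t)|\le(1+2^\gamma\sqrt{p_m})^t .
\]
By \eqref{eq:stab} and Jensen's inequality,
\[
\eta\le H_m-\gamma+\log(1+2^{22}\sqrt{p_m}).
\]
For large $w$, the last term is at most $1/4\le\gamma/2$. This proves \eqref{eq:eta}.

Finally, let $w$ be so large that $a+11\le H_w/2$ and $H_w/w\le1/4$. Then $a+11\le mH_w/w$, and
\[
H_m-\gamma/2\le H_w-(w-m)/4\le mH_w/w .
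\]
So \eqref{eq:eta} gives $\eta\le mH_w/w$.
\end{IEEEproof}

To obtain \eqref{eq:sharp}, choose $w$ with $\kappa_w<c\le\kappa_{w+1}$. By parts (b) and (c), the supremum lies between $H_{w+1}/(w+1)$ and $H_w/w$ once $c$ is large. Stirling's formula gives $w\sim e2^c$, and \eqref{eq:types} finishes the calculation.

\section{Conclusion}
For finite memoryless sources and vanishing perceptual loss, we found how far the empirical-perception result of \cite{niu} can be strengthened by shrinking the critic's permutation group. It holds for all sources without common randomness exactly under \eqref{eq:criterion}. In regular problems, the common randomness needed for any group is determined by the orbit entropy. Among transitive groups, patch shuffles minimize this entropy at a given symmetry rate, and long pooling windows maximize it in the sense of Theorem~\ref{thm:extreme}(c). For a general group and rates above $R(\Delta)$, our inner and outer bounds need not meet. Closing that gap, and finding the best constant in Lemma~\ref{lem:count}, remain open.

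\end{document}
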